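# Learning Minimum Volume Sets by Voting over Shifted Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A pruned dyadic tree estimates a minimum volume set by a union of cubes. A common remedy for the resulting staircase is to fit one tree for each shift of the grid and take a majority vote. This paper asks whether the remedy is only cosmetic, and shows that it changes the rate of convergence. For a smooth density, trees pruned to resolution $h$ each have error at least of order $h$, while their vote has error at most $h^2+(nh^d)^{-1/2}$, up to logarithms. A vote among deliberately over-pruned trees therefore attains the minimax rate $n^{-2/(d+4)}$, again up to logarithms. In the plane the same rule attains $n^{-1/3}$ even when the density has jumps, in a setting where single trees and fixed-bandwidth kernel estimates cannot improve on $n^{-1/4}$. Earlier second-order rates for forests require partitions drawn independently of the data. Here every partition is optimized on the sample that labels it.

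## 1 Introduction

Let $P$ be a distribution on $\mathbb R^d$ with density $f$, and let $\mu$ be Lebesgue measure. A minimum volume set (MV-set) $G^*_\alpha$ has the least volume among sets of $P$-mass at least $\alpha$. If $P(f>\gamma_\alpha)=\alpha$ for some level $\gamma_\alpha$, we may take

$$G^*_\alpha=\{x: f(x)>\gamma_\alpha\}.$$

Scott and Nowak [2005] estimate this set from $n$ independent observations using penalized dyadic trees. Their theory concerns a single tree. The estimate that looks best in their experiments, however, is a majority vote among quadtrees built on shifted grids and pruned with their "modified Rademacher" penalty. They do not analyze it. Can this vote converge faster than the trees that cast it?

There are reasons for doubt. A vote is not an average, so errors of opposite sign need not cancel. Each tree chooses its cells using the same data that label them. Pruning is also nonlocal, since the label of a point can be decided by a cell far larger than the typical leaf.

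We show that the first-order error cancels nonetheless. To benefit from the cancellation we prune much harder than is customary. In the plane the penalty weight is of order $n^{-1/3}$ rather than $n^{-1/2}$. Each voter then has error at least of order $n^{-1/6}$, while the vote has error $n^{-1/3}$ up to logarithms.

Section 2 defines the rule and reduces pruning to a sequence of threshold tests. Section 3 states the main theorem. Section 4 gives a minimax lower bound, and an example in which neither pruning alone nor averaging alone matches the vote. Section 5 treats finitely many shifts and rotated grids, and Section 6 concludes. The longer proofs are in the appendices.

### 1.1 Previous work

Averaging over shifts goes back to the averaged shifted histogram of D. W. Scott [1985] and the cycle spinning of Coifman and Donoho [1995]. The former behaves like a kernel estimate and so has second-order bias. Arlot and Genuer [2014] found a similar gain for purely random forests. Mourtada et al. [2020] proved that Mondrian forests attain the minimax rate for twice differentiable functions while single Mondrian trees do not. O'Reilly and Tran [2024] extended this to oblique tessellations, and Cattaneo et al. [2023] reached higher orders by debiasing. In all of these rate results the partition is independent of the data and the trees are combined linearly.

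For partitions fitted to the data, bounds such as those of Wager and Walther [2015] and Klusowski and Tian [2021] pass from the individual trees to the forest without improving. General results on majority votes of sets lose a constant factor [Gasparin and Ramdas, 2024]. Willett and Nowak [2007] use voting over shifts for level sets, but prove their rates for one tree. To our knowledge, Theorem 1 is the first second-order rate for an ensemble of adaptively pruned trees.

The exponent $2/(d+4)$ is familiar from kernel density estimation. Other routes to spatial adaptivity or higher-order accuracy include local bandwidth selection [Lepski et al., 1997] and hyperplanes fitted inside leaves [Binev et al., 2014]. Our contribution is to show that ordinary pruning followed by a vote already suffices.

### 1.2 Connection to median filters

Two ideas from image processing guide the proof. A symmetric median filter fixes half-spaces and moves a curved boundary only at second order, as in the scheme of Merriman et al. [1992]. Total variation problems on trees can be solved by successive projections onto intervals [Kolmogorov et al., 2016]. We find a similar projection structure in pruning, which makes the vote a median of sorts. Most of the work comes from the fact that this median has no fixed window.

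### 1.3 Notation

Throughout, $d\ge2$ and $n\ge 2$. We write $\widehat P$ for the empirical measure, $\triangle$ for symmetric difference, and $B(x,\rho)$ for a Euclidean ball. The expression $p=q\pm e$ means $|p-q|\le e$. The letters $c,C$ denote positive constants that may change from line to line. In the upper bounds they depend only on $d$ and on the constants $c_1,c_2$ of Section 3.1.

## 2 Voting over Shifted Trees

For a shift $u\in[0,1)^d$, the *cells of depth $j$* are the cubes $u+2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$. Cells of depth zero are *roots*. A tree splits cells recursively into their $2^d$ children. Its depth is at most $L$, the largest integer with $2^{-Ld}\ge(\log n)/n$.

Fix a weight $\tau>0$ and a level $\gamma$. In each root, choose a tree partition $\pi$ and a union $G$ of its leaves (those labeled 1) to minimize

$$\gamma\mu(G)-\widehat P(G)+\tau\sum_{B\in\pi}\psi(B),\qquad \psi(B)=\sqrt{\widehat P(B)+\mu(B)}. \tag{1}$$

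We use the usual bottom-up dynamic program, breaking ties toward pruning and then toward label 1. With $\tau=\gamma/\sqrt n$, this is the Lagrangian of Scott and Nowak [2005, Section 7.2] for the modified Rademacher penalty and $\nu=0$, divided by its multiplier $1/\gamma$.

Let $\widehat G_{u,\gamma}$ be the union of the selected sets over all roots. We vote over all shifts at a common level, and choose that level by the mass constraint:

$$\widehat V_\gamma(x)=\int_{[0,1)^d}\mathbb I(x\in\widehat G_{u,\gamma})\,du,\qquad \widehat G_\gamma=\{\widehat V_\gamma\ge\tfrac12\},$$

$$\widehat\gamma=\sup\{\gamma:\widehat P(\widehat G_\gamma)\ge\alpha\},\qquad \widehat G=\widehat G_{\widehat\gamma}.$$

For a tree partition $\pi$ of a cell $A$, let

$$\phi(\pi)=\tau\Big(\sum_{B\in\pi}\psi(B)-\psi(A)\Big)\ge0$$

be the price of its splits. Define

$$\lambda^-(A)=\min_{\pi,W}\frac{\widehat P(W)+\phi(\pi)}{\mu(W)},\qquad \lambda^+(A)=\max_{\pi,W}\frac{\widehat P(W)-\phi(\pi)}{\mu(W)}, \tag{2}$$

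where $W$ ranges over nonempty unions of cells of $\pi$. The trivial partition shows that $\lambda^-(A)\le\widehat P(A)/\mu(A)\le\lambda^+(A)$.

**Lemma 1.** *The label of $x$ is found by descending through the cells $A$ that contain it. If $\gamma\le\lambda^-(A)$, stop with label 1. Otherwise, if $\gamma\ge\lambda^+(A)$, stop with label 0. Otherwise continue. In particular, $\widehat G_{u,\gamma}$ and $\widehat G_\gamma$ decrease as $\gamma$ increases.*

*Proof.* Compare the single leaf $A$ labeled 1 with a subtree $\pi$ whose 0-labeled region is $W$. The subtree costs $\widehat P(W)-\gamma\mu(W)+\phi(\pi)$ more. Hence the leaf is optimal exactly when $\gamma\le\lambda^-(A)$. Label 0 is treated in the same way. Lowering $\gamma$ neither creates a stop with label 0 nor removes a stop with label 1. □

## 3 Rates of Convergence

### 3.1 The Regular Contour Class

We allow $f$ to jump across a closed set $\Gamma$, which may be empty. Put

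$$r(x)=\min\{1,\operatorname{dist}(x,\Gamma)\},\qquad R(x)=\min\{r(x),|\partial_1f(x)|,\dots,|\partial_df(x)|\},$$

with $R=0$ on $\Gamma$. Thus $R$ is small near a jump, and also where a contour of $f$ is nearly tangent to a coordinate direction.

Let $c_1\ge1\ge c_2>0$. Suppose $P(f>\gamma_\alpha)=\alpha$ with $\gamma_\alpha\ge2c_2$, and write $I=[\gamma_\alpha-c_2,\gamma_\alpha+c_2]$. The class $\mathcal D(c_1,c_2)$ consists of those distributions that also satisfy the following.

**A1** $f\le c_1$, and $\mu(r\le s)\le c_1s$ for $s<1$. Off $\Gamma$, $f$ is $C^2$, its gradient and Hessian have norm at most $c_1$, and $|\nabla f|\ge1/c_1$ wherever $f\in I$.

**A2** Let $x\notin\Gamma$ and $\rho\le1/c_1$. If $f(x)\le\max I$, then $B(x,c_1\rho)$ contains a ball of radius $\rho$ on which $f\le\max\{f(x)-\rho,\min I\}$. If $f(x)\ge\min I$, it contains one on which $f\ge\min\{f(x)+\rho,\max I\}$.

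**A3** $|I'|/c_1\le\mu(f\in I')\le c_1|I'|$ for every interval $I'\subset I$.

**A4** $\mu(f\in I',\,R\le s)\le c_1|I'|s$ for every interval $I'\subset I$ and every $s>0$.

### 3.2 Example: Piecewise Smooth Densities

Let $\Gamma$ be empty or a compact $C^2$ hypersurface. Suppose that on each side of $\Gamma$, $f$ is the restriction of a bounded $C^2$ function with bounded derivatives. Assume that on the closures of these pieces:

1. The contour $\{f=\gamma_\alpha\}$ is nonempty, has nonzero gradient, and meets $\Gamma$ only transversally.
2. The vectors $\nabla f$ and $\nabla\partial_if$ are linearly independent at contour points where $\partial_if=0$.

The second condition follows from nonzero Gaussian curvature. In the plane it says only that the curvature is nonzero where the tangent is horizontal or vertical.

Near the relevant contour points, each of $f$, $(f,\partial_if)$ and $(f,\text{signed distance to }\Gamma)$ extends to a $C^1$ coordinate system. Finitely many such charts cover the contour, and changing variables gives A3 and A4. For A2, move in these coordinates away from $\Gamma$ and up or down in $f$. Far from the contour, continuity within a piece suffices. Hence $P\in\mathcal D(c_1,c_2)$ for some $c_1,c_2$.

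### 3.3 The Error of the Vote

Define the resolution $h$, the noise level $\sigma$, and a logarithmic factor $\Lambda$ by

$$h=\tau^{2/(d+2)},\qquad \sigma=\sqrt{\frac{\log n}{nh^d}},\qquad \Lambda=\log(1/h).$$

Set

$$\varepsilon=h^2\Lambda^4+\sigma\Lambda+\mathbb I(\Gamma\ne\emptyset)\,h^{1+2/d}\Lambda.$$

**Theorem 1.** *There are constants $K,C,c$, depending only on $d,c_1,c_2$, with the following property. Let $P\in\mathcal D(c_1,c_2)$ and*

$$K\sqrt{(\log n)/n}\le\tau\le1/K. \tag{3}$$

*With probability at least $1-2/n$, both of the following hold.*

*(a) Every single tree satisfies $\mu(\widehat G_{u,\gamma}\triangle G^*_\alpha)\ge ch$, whatever its shift $u$ and level $\gamma$.*

*(b) The vote satisfies $\mu(\widehat G\triangle G^*_\alpha)\le C\varepsilon$.*

The lower end of (3) is the order of the weight in the minimax penalty of Scott and Nowak. By (a), no weight in this range lets a single tree improve on $n^{-1/(d+2)}$.

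**Corollary 1.** *Let $\tau=n^{-(d+2)/(2d+8)}$. If $\Gamma=\emptyset$ or $d=2$, then for large $n$, with probability at least $1-2/n$,*

$$\mu(\widehat G\triangle G^*_\alpha)\le Cn^{-2/(d+4)}\log^4n,$$

*while every voter has error at least $cn^{-1/(d+4)}$.*

The rule needs no knowledge of $c_1$, $c_2$, $\gamma_\alpha$ or $\Gamma$.

Theorem 1 is proved in Appendices A–C. Near a point $x$ we compare the trees with ideal trees fitted to the tangent plane of $f$. By symmetry, the ideal vote is tied exactly on the contour. We show that its margin grows like $1/h$ per unit distance. We also show that real and ideal trees disagree on only a fraction $h/R(x)+\sigma/h$ of the shifts. Up to logarithms, the boundary is therefore displaced by $h^2/R(x)+\sigma$, and A4 lets us integrate this displacement.

## 4 Lower Bounds

The rate in Corollary 1 is optimal apart from the logarithm.

**Theorem 2.** *For each $\alpha\in(0,1)$ and $d\ge2$ there are $c_1,c_2,c>0$ such that, for large $n$, every estimator $\widetilde G$ satisfies*

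$$\sup_P\ \mathbf E\min\{1,\mu(\widetilde G\triangle G^*_\alpha)\}\ge cn^{-2/(d+4)}.$$

*The supremum is over the members of $\mathcal D(c_1,c_2)$ with $\Gamma=\emptyset$.*

The proof, in Appendix D, is a standard application of Assouad's method.

### 4.1 Example: A Truncated Gaussian

One might suspect that the vote merely imitates a kernel estimate. The following example shows that it does more.

Let $d=2$. Let $f$ be proportional to $e^{-|x|^2/2}$ on the disc of radius 3 centered at $(3,0)$, and zero elsewhere. Take $\alpha=P(|X|<3)$. The boundary of $G^*_\alpha$ consists of a smooth contour and a jump, and Section 3.2 applies.

**Proposition 1.** *Let $\widehat f$ be a kernel density estimate with a fixed bounded, even, compactly supported probability kernel and any deterministic bandwidth $w=w_n\to0$. In this example, for large $n$,*

$$\mathbf E\inf_\gamma\mu(\{\widehat f\ge\gamma\}\triangle G^*_\alpha)\ge cn^{-1/4}.$$

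The proof is in Appendix E. The proposition covers the histogram averaged over all shifts, whose kernel is a product of triangles. Thus averaging without pruning cannot improve on $n^{-1/4}$, and by Theorem 1(a) neither can pruning without voting. The vote among pruned trees attains $n^{-1/3}\log^4n$.

## 5 Varying the Ensemble

A moderate number of trees is enough.

**Corollary 2.** *Under the assumptions of Theorem 1, vote over $N\ge K\log n$ independent uniform shifts. With probability at least $1-C/n$, the error is at most $C\big(\varepsilon+h\Lambda\sqrt{(\log n)/N}\big)$.*

In the plane, $N$ of order $n^{1/3}$ therefore suffices in Corollary 1.

For smooth densities, A4 is used only because the grid has preferred directions. Rotating the grid removes this assumption and gives a uniform bound.

**Corollary 3.** *Assume (3), A1–A3 and $\Gamma=\emptyset$. Vote over uniformly distributed rotations of the grid as well as shifts. With probability at least $1-2/n$,*

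$$\{f>\gamma_\alpha+C\varepsilon\}\subset\widehat G\subset\{f>\gamma_\alpha-C\varepsilon\}.$$

Both corollaries are proved in Appendix F.

## 6 Conclusions

Voting over shifts squares the approximation error of pruned dyadic trees along smooth contours, and keeps their ability to refine near jumps. This suggests tuning the penalty for the vote rather than for the individual tree.

Our results leave some cases open. At the smallest weights allowed by (3), the noise term dominates and our bound shows no polynomial gain. We have not proved that no gain occurs there, and the weight of order $n^{-1/2}$ used in the original experiments lies just below this range. For densities with jumps and $d\ge3$, optimizing Theorem 1 gives the exponent $(d+2)/(d^2+2d+4)$. This exceeds $1/(d+2)$ but does not match Theorem 2. Finally, the logarithmic factors have not been optimized.

## A Basic Estimates

Constants in Appendices A–C do not depend on $K$, which is chosen last. By (3), $\sigma/h\le1/K$, and $h$ may be assumed as small as we wish. Write

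$$\bar h=h\Lambda,\qquad \|\pi\|=\sum_{B\in\pi}\sqrt{\mu(B)}.$$

Cubes of arbitrary orientation form a VC class. By the relative VC inequalities [Bousquet et al., 2004, Theorem 7], with probability at least $1-1/n$ all cubes satisfy

$$|\widehat P(B)-P(B)|\le C\sqrt{\max\{P(B),\widehat P(B)\}(\log n)/n}.$$

We fix a sample in this event. Since $f\le c_1$ and cells have volume at least $(\log n)/n$, every cell of every shift satisfies

$$|\widehat P(B)-P(B)|\le C\sqrt{\mu(B)(\log n)/n}\le(C/K)\,\tau\sqrt{\mu(B)}. \tag{4}$$

In particular $\psi(B)\le C\sqrt{\mu(B)}$. The inequality $\sqrt p+\sqrt q-\sqrt{p+q}\ge\frac12\sqrt{\min(p,q)}$ shows that splitting $B$ increases $\sum\psi$ by at least $c\sqrt{\mu(B)}$. Hence, for a nontrivial partition $\pi$,

$$c\tau\|\pi\|\le\phi(\pi)\le C\tau\|\pi\|,\qquad \sum_{B\in\pi}|\widehat P(B)-P(B)|\le\tfrac14\phi(\pi). \tag{5}$$

**Lemma 2.** *There is a depth $J\le L$, with $ch\le2^{-J}\le h$, such that $\lambda^-(A)=\lambda^+(A)$ for every depth-$J$ cell $A$ whose closure misses $\Gamma$.*

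*Proof.* Let $A$ have side $H$ and closure missing $\Gamma$, and let $\pi$ be nontrivial. By A1 and (5),

$$\Big|\widehat P(W)-\frac{\mu(W)}{\mu(A)}\widehat P(A)\Big|\le CH^{d+1}+\tfrac12\phi(\pi).$$

Now $H^{d+1}=(H/h)^{1+d/2}\tau H^{d/2}\le C(H/h)^{1+d/2}\phi(\pi)$. If $H/h$ is a small enough constant, the right side of the display is at most $\phi(\pi)$. The trivial partition then attains both extrema in (2). Finally, $2^{-L}\le2\tau^{2/d}=2h^{1+2/d}$, so $J\le L$. □

Such cells are never split, for any $\gamma$. Consequently, for a cell of depth at most $J$ whose closure misses $\Gamma$, we may restrict (2) to partitions of depth at most $J$. Indeed, this restriction changes none of the optimal costs, and those costs determine $\lambda^\pm$ by the proof of Lemma 1.

The next lemma shows that a sufficiently large box of low density prevents a stop with label 1. Define $\rho_H$ by

$$\rho_H^{d+1}=\bar h^{1+d/2}H^{d/2}.$$

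**Lemma 3.** *Let $A$ be a cell of side $H$, and let $Q\subset A$ be an axis-parallel box with sides $\ell_1,\dots,\ell_d\ge D$.*

*(i) If $Q$ is a cube of side $D\ge8\tau^{2/d}$, then $\lambda^-(A)\le\sup_Qf+C\tau H^{d/2}/D^d$.*

*(ii) If $D\ge\bar h$ and $D\mu(Q)\ge\rho_H^{d+1}$, then $\lambda^-(A)<\sup_Qf+D$.*

*The symmetric lower bounds hold for $\lambda^+(A)$.*

*Proof.* Split all cells meeting $Q$ until their side lies in $(D/8,D/4]$. Let $W$ be the union of the resulting cells contained in $Q$, so that $\mu(W)\ge2^{-d}\mu(Q)$. By (5),

$$\lambda^-(A)\le\sup_Qf+C\tau\|\pi\|/\mu(Q).$$

Counting the cells of each side $s$ gives

$$\|\pi\|\le C\sum_s s^{d/2}\prod_i\max(1,\ell_i/s),$$

where $s$ runs over the dyadic numbers in $(D/8,H]$. For a cube of side $D$, this is at most $CH^{d/2}$, which proves (i).

In general the summand is log-convex in $\log s$, so it is largest at an endpoint. In case (ii) there are at most $C\Lambda$ terms, whence $\|\pi\|\le C\Lambda(H^{d/2}+\mu(Q)D^{-d/2})$. Since $\tau\Lambda\le\bar h^{1+d/2}/\Lambda$, we get $C\tau\|\pi\|/\mu(Q)\le CD/\Lambda<D$. □

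## B The Vote at a Point

In this appendix $\Pr$ refers to the uniform shift, with the sample fixed. Assumption A4 is not used.

### B.1 Points near the contour

Fix $x\notin\Gamma$ with $|f(x)-\gamma_\alpha|\le3c_2/4$, and put $b=\nabla f(x)$. After reflecting and permuting coordinates, we may assume $b_1\ge b_i\ge0$ for all $i$. Then $c\le b_1\le C$.

The *ideal thresholds* $\lambda_x^\pm(A)$ are defined by (2) with three changes:

- $\widehat P(W)$ is replaced by $\int_Wf_x$, where $f_x(z)=f(x)+b\cdot(z-x)$.
- $\psi(B)$ is replaced by $\psi_x(B)=\sqrt{(1+f(x))\mu(B)}$, giving a price $\phi_x$.
- The depth is limited to $J$.

Lemma 3(ii) holds for these thresholds, with $f_x$ in place of $f$, by the same proof. Let $V_x(t)$ be the probability that the descent of Lemma 1, run with the ideal thresholds at level $\gamma=f(x)-t$, gives $x$ the label 1.

Let $A$ be the cell of side $H\ge2^{-J}$ containing $x$, and let $a$ be its lowest corner. Then $y=x-a$ is uniform on $[0,H)^d$. Let $E_H$ be the event that at least one of the open intervals $(\lambda^-(A),\lambda^+(A))$ and $(\lambda_x^-(A),\lambda_x^+(A))$ fails to contain $[f(x)-\bar h,f(x)+\bar h]$. Off $E_H$, neither descent stops at $A$ when $|t|\le\bar h$.

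We first show that large cells rarely stop the descent.

**Lemma 4.** $\Pr(E_H)\le C(\bar h/H)^{1/2}$ *and* $\Pr(E_H)\le C\bar h/\min\{H,R(x)\}$.

*Proof.* We may assume $H\ge\bar h$, so that $\bar h\le\rho_H\le H$. We treat the lower thresholds. The upper ones are symmetric.

By A2, the ball $B(x,C\rho_H)$ contains a cube of side $\rho_H$ on which $f\le f(x)-2\rho_H$. The same is true for $f_x$. If this ball lies in $A$, Lemma 3(ii) puts both lower thresholds below $f(x)-\bar h$. Therefore

$$\Pr(E_H)\le C\frac{\rho_H}H,\qquad\text{where}\quad \frac{\rho_H}H=\Big(\frac{\bar h}H\Big)^{\frac{d+2}{2d+2}}=\Big(\frac{\bar h}{\rho_H}\Big)^{1+\frac2d}. \tag{6}$$

This proves the first bound.

For the second, assume $R(x)>0$ and put $\ell=c\min\{H,R(x)\}$. Choose $c\le1$ so small that the points within sup-norm distance $2\ell$ of $x$ avoid $\Gamma$ and satisfy $b_i/2\le\partial_if\le2b_i$ for all $i$. Fix a constant $M$ with $b_1(M/2-2d)\ge2$. If $\ell\le M\rho_H$, then (6) gives $\Pr(E_H)\le C\bar h/\ell$, as required. So assume $\ell>M\rho_H$.

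Set $\ell_i=\min\{\ell,Db_1/b_i\}$, where $D$ is the least number at least $\bar h$ for which $D\prod_i\ell_i\ge\rho_H^{d+1}$. Then $D\le\rho_H$ and $\ell_i\ge\ell_1=D$. Call coordinate $i$ *steep* if $MDb_1/b_i\le\ell$. The first coordinate is steep, and every coordinate that is not steep has $\ell_i\ge\ell/M$.

Suppose $y_i>M\ell_i$ for some steep $i$. Then $x-M\ell_ie_i$ lies in $A$, and it belongs to a box $Q\subset A$ with sides $\ell_1,\dots,\ell_d$. This box is within sup-norm distance $2\ell$ of $x$. On it, both $f$ and $f_x$ are at most

$$f(x)-Mb_1D/2+2db_1D\le f(x)-2D.$$

By Lemma 3(ii), both lower thresholds are then below $f(x)-\bar h$. The probability of failure is thus at most $Cv$, where

$$v=\prod_{i\text{ steep}}\frac{\ell_i}H\le\frac DH\le\frac\ell H.$$

If $D=\bar h$ or $\ell^2\le\bar hH$, this gives $v\le\bar h/\ell$. Otherwise $D\prod_i\ell_i=\rho_H^{d+1}$, and so

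$$v\le\frac{\rho_H^{d+1}}{DH^d}\Big(\frac{MH}\ell\Big)^{d-1}.$$

Multiplying this by the bound $v\le D/H$ yields

$$v^2\le C\bar h^{1+d/2}H^{d/2-2}\ell^{1-d}=C\Big(\frac{\bar h}\ell\Big)^2\Big(\frac{\bar hH}{\ell^2}\Big)^{d/2-1}\frac\ell H\le C\Big(\frac{\bar h}\ell\Big)^2.\qquad\square$$

Next we show that the ideal vote has a linear margin.

**Lemma 5.** *For $0<t\le\bar h$, we have $V_x(t)=1-V_x(-t)\ge\frac12+ct/\bar h$.*

*Proof.* Translate the root to $[0,1)^d$, so that $x$ becomes a uniform point $y$. Subtract a constant from the density and from all levels, so that $f_x(z)$ becomes $b\cdot z$ and $\gamma$ becomes $b\cdot y-t$. By translation and reflection symmetry, the ideal thresholds of a depth-$j$ cell with center $z$ are $b\cdot z-w_j$ and $b\cdot z+w_j$. Here $w_j\ge0$ depends only on $j$, and $w_J=0$.

Let $T_J(y)$ be the common threshold of the depth-$J$ cell containing $y$. For $j<J$, let $T_j(y)$ be the projection of $T_{j+1}(y)$ onto the closed threshold interval of the depth-$j$ cell containing $y$. Backward induction shows that the descent returns 1 at levels below $T_0(y)$, and 0 at levels above it.

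Put $Z_j(y)=T_j(y)-b\cdot y$. On each depth-$j$ cell, $Z_j$ is odd about the center. Moreover $Z_0$ has no atoms, because $T_0$ is piecewise constant. Hence

$$V_x(t)=1-V_x(-t)=\tfrac12+\tfrac p2,\qquad p=\Pr(|Z_0|<t).$$

It remains to bound $p$ from below.

We claim that along any line in direction $e_i$ within a depth-$j$ cell, $T_j$ is nondecreasing and rises by at most $b_i2^{-j}$. This is clear for $j=J$. For $j<J$ the line crosses two children. On the second child, $T_{j+1}$ repeats its values on the first, increased by $b_i2^{-j-1}$. By induction, the concatenation is nondecreasing and rises by at most $b_i2^{-j}$. Projection preserves both properties, which proves the claim.

Let $g$ be the projection of $Z_0$ onto $[-t,t]$. Along a line in direction $e_i$, all jumps of $g$ are upward. It decreases at rate $b_i$ where $|Z_0|<t$, and nowhere else. Its total variation, averaged over such lines, is therefore at most $2b_ip+2t$.

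Let $\bar g$ be the function obtained by averaging $g$ over each depth-$k$ cell. Resampling the coordinates of $y$ within its cell one at a time gives

$$\mathbf E|g-\bar g|\le2^{-k}\sum_i(2b_ip+2t)\le C2^{-k}(p+t).$$

By the first bound in Lemma 4, we can choose $k$ with $\bar h\le2^{-k}\le C\bar h$ and $\sum_{H>2^{-k}}\Pr(E_H)\le1/8$. Off these events, all threshold intervals at depths less than $k$ contain $b\cdot y+[-t,t]$. There, $g$ equals the projection of $Z_k$ onto $[-t,t]$. That projection has mean zero on every depth-$k$ cell, so $\mathbf E|\bar g|\le t/4$. Thus

$$t(1-p)\le\mathbf E|g|\le t/4+C\bar h(p+t).$$

Since $\bar h$ is small and $t\le\bar h$, it follows that $p\ge ct/\bar h$. □

We now compare the real and ideal votes.

**Lemma 6.** *If $t=f(x)-\gamma$ satisfies $|t|\le\bar h$, then*

$$|\widehat V_\gamma(x)-V_x(t)|\le C\Big(\frac{\bar h\Lambda}{R(x)}+\frac\sigma h\Big).$$

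*Proof.* Write $R=R(x)$. We may assume $R\ge\bar h$, so both descents end by depth $J$. They give the same label unless a real threshold test and its ideal counterpart disagree at some side $H$. We show that this has probability at most $C(\bar h/R+\sigma/H)$. Summing over the $J+1\le C\Lambda$ depths then proves the lemma.

If $H>cR$, a disagreement implies $E_H$, and Lemma 4 applies.

Let $H\le cR$ and put $\eta=CH/R$, with $c$ chosen so that $\eta$ is small. On $A$ we have $\partial_if=(1\pm\eta)b_i$, because $b_i\ge R$. All coordinates of $z-a$ are nonnegative for $z\in A$, so

$$f(z)-f(a)=(1\pm\eta)\,b\cdot(z-a). \tag{7}$$

For cells $B\subset A$ of depth at most $J$, (4) gives $\widehat P(B)=P(B)\pm C\sigma\mu(B)$. Since $\sigma\le CH$, we also have $\psi(B)=(1\pm CH)\psi_x(B)$. For nontrivial $\pi$ we have $\phi_x(\pi)\ge c\tau\|\pi\|$, and therefore $\phi(\pi)=(1\pm\eta)\phi_x(\pi)$. Substituting these estimates in (2), restricted to depth $J$, gives

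$$\lambda^-(A)-f(a)=(1\pm\eta)m\pm C\sigma,\qquad m=\lambda_x^-(A)-f_x(a)\ge0. \tag{8}$$

The number $m$ does not depend on the shift.

Put $Y=b\cdot y$. The ideal test $\gamma\le\lambda_x^-(A)$ reads $Y\le m+t$. By (7) and (8), the real test can differ only if $|Y-m-t|\le\eta(Y+m)+C\sigma$. This implies

$$|Y-m-t|\le4\eta(m+\bar h)+C\sigma. \tag{9}$$

The distribution function $F$ of $Y$ is Lipschitz with constant $C/H$. If $m\le2\bar h$, then (9) has probability at most $C(\eta\bar h+\sigma)/H$.

If $m>2\bar h$, then $m+\bar h\le3(m+t)$. Dilation about the corner $a$ shows that $F(\kappa s)\le\kappa^dF(s)$ for $\kappa\ge1$ and $s\ge0$. Hence (9) has probability at most

$$C\eta F(m+t)+C\sigma/H.$$

Here $F(m+t)$ is the probability that the ideal test succeeds. It is at most $\Pr(E_H)\le C\bar h/H$, by Lemma 4.

In both cases the probability is at most $C(\bar h/R+\sigma/H)$. The upper thresholds are treated from the opposite corner. □

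### B.2 Points away from the contour

**Lemma 7.** *There is a constant $M_0$ with the following property. Let $|\gamma-\gamma_\alpha|\le c_2/2$ and $t=\min\{|f(x)-\gamma|,c_2/2\}$. If $t\ge M_0h$ and $r(x)\ge M_0(\tau/t)^{2/d}$, then at least three quarters of the shifts give $x$ the label $\mathbb I(f(x)>\gamma)$.*

*Proof.* Suppose $f(x)<\gamma$; the other case is symmetric. Put $h_t=(\tau/t)^{2/d}$. Then $\tau^{2/d}\le h_t\le h$ and $\min\{r(x),t\}\ge M_0h_t$.

Consider a cell $A\ni x$ of side $H$ with $h_t\le H\le c\min\{r(x),t\}$. Such cells exist when $M_0$ is large. On $A$ we have $f\le\gamma-t/2$. By (4),

$$\widehat P(A)/\mu(A)\le\gamma-t/2+Ct/K<\gamma.$$

By (5), $\widehat P(W)-\phi(\pi)\le P(W)$ for nontrivial $\pi$. Thus $\lambda^+(A)<\gamma$, and a descent that reaches $A$ returns 0.

A wrong label therefore requires $\lambda^-(A)\ge\gamma$ at some side $H>cM_0h_t$. Let $D=M\sqrt{h_tH}$, with $M$ a large constant. By A2, $B(x,CD)$ contains a cube of side $D$ on which $f\le\gamma-t$. If this ball lies in $A$, Lemma 3(i) gives

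$$\lambda^-(A)\le\gamma-t+Ct/M^d<\gamma.$$

The probability of a wrong label is thus at most $\sum_{H>cM_0h_t}C\sqrt{h_t/H}\le CM_0^{-1/2}$. This is at most $1/4$ for large $M_0$. □

## C Proof of Theorem 1

**Part (b).** Fix $\gamma$ with $|\gamma-\gamma_\alpha|\le c_2/2$, and let $t=t(x)$ be as in Lemma 7. For a large constant $M_1$, let $\mathcal N_\gamma$ be the union of the two deterministic sets

$$\mathcal N'=\{t\ge M_0h,\ r<M_0(\tau/t)^{2/d}\},$$

$$\mathcal N''=\{t<M_0h,\ t\le M_1(\bar h^2\Lambda/R+\sigma\Lambda)\}.$$

Since $M_0h\le\bar h$, Lemmas 5–7 show that for $x\notin\mathcal N_\gamma$, the label $\mathbb I(f(x)>\gamma)$ receives a share of the votes at least

$$\tfrac12+c\min\{1,t(x)/\bar h\}. \tag{10}$$

We bound the two volumes. The set $\mathcal N'$ is empty if $\Gamma$ is empty. Otherwise, its part with $t=c_2/2$ has volume at most $C\tau^{2/d}$, by A1. Divide the rest into at most $C\Lambda$ shells $s\le t<2s$. By A4 and $R\le r$, each has volume at most $Cs(\tau/s)^{2/d}\le C\tau^{2/d}$. Recall that $\tau^{2/d}=h^{1+2/d}$.

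The part of $\mathcal N''$ with $R\le h$ has volume at most $Ch^2$, by A4. Divide the rest into at most $C\Lambda$ dyadic shells $s/2<R\le s$. Each has volume at most $C(\bar h^2\Lambda+s\sigma\Lambda)$. Summing, we obtain

$$\widehat G_\gamma\triangle\{f>\gamma\}\subset\mathcal N_\gamma,\qquad \mu(\mathcal N_\gamma)\le C\varepsilon. \tag{11}$$

It remains to locate $\widehat\gamma$. Put $\gamma_-=\gamma_\alpha-M\varepsilon$ and $\gamma_+=\gamma_\alpha+M\varepsilon$. For a large constant $M$, A3 and (11) give

$$P(\{f>\gamma_-\}\setminus\mathcal N_{\gamma_-})\ge\alpha+2\varepsilon,\qquad P(\{f>\gamma_+\}\cup\mathcal N_{\gamma_+})\le\alpha-2\varepsilon.$$

These two sets are deterministic, and $\varepsilon\ge\sqrt{(\log n)/n}$. By Hoeffding's inequality, outside a further event of probability at most $2n^{-2}\le1/n$, their empirical masses lie above and below $\alpha$, respectively. Then $\widehat P(\widehat G_{\gamma_-})>\alpha>\widehat P(\widehat G_{\gamma_+})$.

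Lemma 1 now gives $\widehat G_{\gamma_+}\subset\widehat G\subset\widehat G_{\gamma_-}$, and hence

$$\widehat G\triangle G^*_\alpha\subset\mathcal N_{\gamma_-}\cup\mathcal N_{\gamma_+}\cup\{\gamma_-\le f\le\gamma_+\}. \tag{12}$$

By (11) and A3, the right side has volume at most $C\varepsilon$.

**Part (a).** Fix a shift. Put $s=2^{-J}$ and $\theta=1/(2c_1^2)$, and let $\kappa\le1$ be a small constant. By A3 and A4, the set

$$U=\{|f-\gamma_\alpha|\le\kappa s,\ R>\theta\}$$

has volume at least $\kappa s/c_1$. Consider the depth-$J$ cells that meet $U$. Their closures miss $\Gamma$, and $|\partial_if|\ge\theta/2$ on them for every $i$. By A3 there are at most $Cs^{1-d}$ of them.

Call such a cell *cut* if $f$ takes values in it both below $\gamma_\alpha-\kappa s$ and above $\gamma_\alpha+\kappa s$. In a cell that is not cut, $U$ lies within $C\kappa s$ of a corner. These cells therefore contain at most $C\kappa^ds$ of the volume of $U$. Because $d\ge2$, we may fix $\kappa$ so that this is at most $\kappa s/(2c_1)$.

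The cut cells thus have total volume at least $cs$. In each of them, both $G^*_\alpha$ and its complement occupy a fraction at least $c\kappa^d$, since $f$ is Lipschitz there. By Lemma 2, every tree gives such a cell a single label. Its error is therefore at least $cs\ge ch$. □

## D Proof of Theorem 2

Let $f_0$ be the standard normal density, with MV level $\gamma_0$, and put $s=n^{-1/(d+4)}$. On the sphere $\{f_0=\gamma_0\}$, choose $m\ge cs^{1-d}$ pairs of points $x_k,x_k'$, with all these points $4s$-separated. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $B(0,1)$ and equal to 1 on $B(0,1/2)$. For $\omega\in\{-1,1\}^m$, set

$$f_\omega(x)=f_0(x)+\delta s^2\sum_k\omega_k\Big[\chi\Big(\frac{x-x_k}s\Big)-\chi\Big(\frac{x-x_k'}s\Big)\Big].$$

For a small fixed $\delta$, these are densities within $C\delta$ of $f_0$ in $C^2$. Their MV levels satisfy $\gamma_\omega=\gamma_0+O(s^2)$, because $\gamma\mapsto\int_{f_0>\gamma}f_0$ has nonzero derivative.

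Near these levels the gradients are bounded below, and the contours are convex with principal curvatures bounded below. Thus A1–A3 hold with uniform constants. The Gauss map of each contour is a bijection with Jacobian bounded below. Together with the coarea formula, this gives A4 uniformly.

Suppose $\omega$ and $\omega'$ differ only in coordinate $k$. On each of $B(x_k,s/2)$ and $B(x_k',s/2)$, both MV-sets are level sets of $f_0$. On one ball their thresholds differ by $|\gamma_\omega-\gamma_{\omega'}-2\delta s^2|$, and on the other by $|\gamma_\omega-\gamma_{\omega'}+2\delta s^2|$. At least one difference is $2\delta s^2$ or more. Within these two balls, the MV-sets therefore differ by volume at least $cs^{d+1}$.

The Kullback–Leibler divergence between the two sample laws is at most $Cn\delta^2s^{d+4}=C\delta^2$. For small $\delta$, their total variation distance is at most $1/2$. The two expected errors of any estimator within these balls thus sum to at least $cs^{d+1}$.

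Averaging over $\omega$ and summing over $k$ gives expected error at least $cms^{d+1}\ge cs^2$. The balls have total volume less than 1 for large $n$, so truncating the loss does not affect the bound. □

## E Proof of Proposition 1

Suppose $U\subset G^*_\alpha$ and $U'\subset\mathbb R^2\setminus G^*_\alpha$ are bounded sets of volume at least $v$. Suppose also that the event $\widehat f(x)\le\widehat f(x')$ has probability at least $p$ for all $x\in U$ and $x'\in U'$. On this event, every threshold misclassifies $x$ or $x'$. Averaging over $U\times U'$ shows that the expectation in the proposition is at least $pv$. We construct such sets with $p\ge c$ and $v\ge cn^{-1/4}$.

First suppose $w\ge n^{-1/4}$, and write $f_{\max}=\sup f$. Let $U$ be a fixed closed ball in the interior of $G^*_\alpha$ on which $f<f_{\max}/10$. Let $U'$ consist of the points of $B(0,1)$ that lie outside the supporting disc but within $\kappa w$ of it.

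The kernel gives mass $1/2$ to every half-plane bounded by a line through its center. Centered at a point of $U'$, it therefore gives mass at least $1/2-C(\kappa+w)$ to the disc. For small $\kappa$ and large $n$, we get $\mathbf E\widehat f\ge f_{\max}/5$ on $U'$. The variance of $\widehat f$ is $O(1/(nw^2))$, which tends to zero. Hence $p\to1$, and $v\ge cw$.

Now suppose $w<n^{-1/4}$. Choose two disjoint closed arcs of the smooth contour, away from the jump. Let $U$ be the strip of width $n^{-1/4}$ just inside the first arc, and $U'$ the strip of the same width just outside the second.

The difference $\widehat f(x)-\widehat f(x')$ is an average of independent, identically distributed variables. Its mean is $O(n^{-1/4})$, and its standard deviation is of order $(nw^2)^{-1/2}\ge n^{-1/4}$. The Berry–Esseen error is $O((nw^2)^{-1/2})$. Thus $p\ge c$ whenever $nw^2$ exceeds a large constant. Otherwise $\widehat f(x)=0$ with probability at least $(1-Cw^2)^n\ge c$, and again $p\ge c$. □

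## F Proofs of Corollaries 2 and 3

For Corollary 2, enlarge $\mathcal N_\gamma$ by the set $\{t\le C\bar h\sqrt{(\log n)/N}\}$, and add $\bar h\sqrt{(\log n)/N}$ to $\varepsilon$. Condition on the sample. By (10) and Hoeffding's inequality, a point outside $\mathcal N_\gamma$ is misclassified by the finite vote with probability at most $n^{-3}$.

A root containing no data is labeled 0. Misclassified points therefore lie in $\{f>\gamma\}$ or within sup-norm distance 1 of the sample, a region of volume at most $Cn$. Apply Markov's inequality and a union bound at the two levels $\gamma_\pm$. With probability at least $1-C/n$, the misclassified points outside $\mathcal N_{\gamma_\pm}$ have volume at most $1/n$ and include no sample point. The finite votes are still nested in $\gamma$, so (12) holds up to a set of volume $2/n$.

For Corollary 3, the event in Appendix A covers all orientations, and A1 and A2 are invariant under rotation. Lemmas 5–7 therefore hold for each rotated grid, with $R(x)$ computed in its coordinates. When $f(x)\in I$, a uniform rotation gives $R(x)\le s$ with probability at most $Cs$. The average of $\min\{1,\bar h\Lambda/R(x)\}$ is thus at most $C\bar h\Lambda^2$.

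Averaging the three lemmas over rotations shows that the vote is correct whenever

$$|f(x)-\gamma|>C(\bar h^2\Lambda^2+\sigma\Lambda)=C\varepsilon.$$

We may therefore take $\mathcal N_\gamma=\{|f-\gamma|\le C\varepsilon\}$. By A3 this set satisfies (11), and (12) gives the result. □
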